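# A short proof for the inverse absolute and vertex 1-center location problems on unweighted trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse absolute (or vertex) 1-center problem asks for a cheapest change of the edge lengths of a network which turns a given vertex $s$ into an absolute (or a vertex) 1-center. We consider unweighted trees with $n$ edges, nonnegative linear costs for lengthening and shortening, and bounds on the new lengths. Alizadeh and Burkard solved the two problems in $O(n^2r)$ and $O(n^2r_v)$ time, where the parameters $r$ and $r_v$ account for edges that can shrink to length zero. We derive both bounds by one short, self-contained argument. The center condition is relaxed to a single inequality, and the relaxed problem is solved by merging sorted lists. For the absolute problem this takes $O(n^2)$ time even if zero lengths are allowed, so the factor $r$ disappears.

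**Keywords:** center location, inverse optimization, trees, piecewise linear convex functions

## 1 Introduction

A center problem asks where a facility should be placed so that its most distant customer is as near as possible. In this article the customers are the vertices of a network, and the network is *unweighted*: all customers count equally. A best point of the network is an *absolute 1-center*, and a best vertex is a *vertex 1-center*. Handler [8] showed that on a tree both can be read off a longest path. In the *inverse* problem the facility is already in place, and the edge lengths must be changed as cheaply as possible so that its location becomes optimal.

Cai, Yang and Zhang [7] proved the inverse problem NP-hard on directed graphs. For trees whose edge lengths stay positive, Yang and Zhang [11] solved the vertex version in $O(n^2\log n)$ time. Alizadeh and Burkard [1] obtained $O(n^2)$ for both versions in this case; for the absolute version they only need that the topology does not change essentially at $s$. Their main theorems [1, Theorems 5.4 and 6.4] allow zero lengths and give the bounds $O(n^2r)$ and $O(n^2r_v)$. Here the *compressed depth* $r$ and the *minimal repeat number* $r_v$ are positive integers which can be of order $n$. Faster algorithms are known for uniform costs [2] and when edges may only be lengthened [3]. Nguyen and Sepasian [10] treated Chebyshev and bottleneck Hamming costs. Nguyen [9] solved the absolute problem on a cycle by minimizing piecewise linear convex functions of one parameter.

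The proof in [1] has three layers. A sequence of minimum cuts in an auxiliary network lowers a tree. Continuous knapsack problems then balance the heights of two trees. Finally, separately for each of the two center problems, this procedure is repeated after contracting initial pieces of a longest path. We replace the cuts and the knapsack problems by one recursion on the tree, which is run only once. We also need no argument about which edges become longer or shorter, and both center problems are handled together.

Several ingredients are borrowed. Contracting initial pieces of a longest path and comparing a subtree with a single path are ideas of [1]. Lemma 2.1 is a form of the criteria of Handler [8] and of Yang and Zhang [11]. The operations in Lemma 3.1 are the standard parallel and series compositions of convex costs, see Bein, Brucker and Tamir [5], Booth and Tarjan [6], and Bachelet and Mahey [4]. In programming contests their use on trees is known as the "slope trick". Our contribution is the reduction (Lemmas 2.2 and 5.1) which lets these operations do all the work. No result from the literature is used without proof.

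Section 2 states the problem and relaxes it. Section 3 computes the cost functions which Section 4 combines into an algorithm. The running times for the absolute and the vertex problem follow in Sections 5 and 6.

## 2 Problem statement and a relaxation

### 2.1 Problem statement

Let $T=(V,E)$ be a tree with $n\ge1$ edges, rooted in $s$. Each edge $e$ has a length $\ell(e)>0$, bounds $0\le \ell_{low}(e)\le\ell(e)\le\ell_{upp}(e)$ and cost coefficients $c^+(e),c^-(e)\ge0$. Giving $e$ the new length $t$ costs

$$
f_e(t)=\begin{cases}
c^-(e)\,(\ell(e)-t) & \text{if } \ell_{low}(e)\le t\le \ell(e),\\
c^+(e)\,(t-\ell(e)) & \text{if } \ell(e)\le t\le \ell_{upp}(e),\\
+\infty & \text{otherwise.}
\end{cases}
$$

A vector $x\in\mathbb R_{\ge0}^E$ of new lengths costs $C(x)=\sum_e f_e(x(e))$, which is finite exactly when $x$ respects the bounds. Clearly

$$
C(y)\le C(x)\quad\text{if every } y(e) \text{ lies between } \ell(e) \text{ and } x(e). \tag{1}
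$$

Let $d_x$ be the distance under $x$. For a point $p$ of $T$, that is, a vertex or a point on an edge, put $\rho_x(p)=\max_{v\in V}d_x(p,v)$. We set $\theta=1$ for the absolute problem and $\theta=0$ for the vertex problem. The vector $x$ is *centering* if $\rho_x(s)\le\rho_x(p)$ for all points $p$ (when $\theta=1$) or for all vertices $p$ (when $\theta=0$).

The task is to find a centering vector of minimum finite cost, or to report that no centering vector has finite cost. Running times count arithmetic operations and comparisons.

### 2.2 Relaxing the center condition

Fix a vertex $z$ farthest from $s$ under $\ell$. We call the path $s=v_0,v_1,\dots,v_m=z$ the *spine* and write $e_k=v_{k-1}v_k$. Deleting $e_k$ leaves two subtrees $L_k\ni v_k$ and $R_k\ni s$, with heights

$$
\alpha_k(x)=\max_{v\in V(L_k)}d_x(v_k,v),\qquad \beta_k(x)=\max_{u\in V(R_k)}d_x(s,u).
$$

Let $X_k$ be the set of length vectors which vanish on $e_1,\dots,e_{k-1}$. We compare the two heights by the inequalities

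$$
\alpha_k(x)+\theta\,x(e_k)\le\beta_k(x), \tag{2}
$$

$$
\beta_k(x)\le\alpha_k(x)+x(e_k). \tag{3}
$$

**Lemma 2.1** *Let $1\le k\le m$ and $x\in X_k$.*

*(a) If (2) and (3) hold, then $x$ is centering.*

*(b) If $x$ is centering and $x(e_k)>0$, then (2) holds.*

**Proof.** Write $\alpha,\beta,\lambda$ for $\alpha_k(x),\beta_k(x),x(e_k)$. For $0\le t\le\lambda$ let $p_t$ be the point of $e_k$ at distance $t$ from $v_{k-1}$. Since $d_x(s,v_{k-1})=0$,

$$
\rho_x(p_t)=\max\{\beta+t,\ \alpha+\lambda-t\}\qquad\text{and}\qquad\rho_x(s)=\rho_x(p_0).
$$

(a) By (3), $\rho_x(s)=\alpha+\lambda$. Every point of $R_k$ has distance at least $\alpha+\lambda$ from a deepest vertex of $L_k$. Every point of $L_k$ has distance at least $\beta+\lambda\ge\alpha+\lambda$ from a deepest vertex of $R_k$. Only the interior points of $e_k$ remain. They matter only if $\theta=1$, and then $\rho_x(p_t)\ge\beta\ge\alpha+\lambda$.

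(b) Suppose that $\beta<\alpha+\theta\lambda$. Then $\rho_x(s)=\alpha+\lambda$. If $\theta=0$, the vertex $p_\lambda=v_k$ is better than $s$. If $\theta=1$, so is $p_t$ for small $t>0$. ∎

We keep only inequality (2) and define

$$
Y_k=\{x\in X_k : x \text{ satisfies (2)}\}.
$$

For $1\le k\le m+1$, let $\ell_k$ arise from $\ell$ by setting the lengths of $e_1,\dots,e_{k-1}$ to zero. Let $q\le m$ be the largest index such that, for every $k\le q$, the cost $C(\ell_k)$ is finite and $z$ is a farthest vertex from $s$ under $\ell_k$. Since $\ell_1=\ell$, we have $q\ge1$. The next lemma shows that it suffices to minimize $C$ over $Y_1\cup\dots\cup Y_q$.

**Lemma 2.2** *(a) For every centering $x$ of finite cost there are $k\le q$ and $y\in Y_k$ with $C(y)\le C(x)$.*

*(b) Given $k\le q$ and $x\in Y_k$, a centering $y$ with $C(y)\le C(x)$ can be found in $O(n^2)$ time.*

**Proof.** (a) If $x(e_k)>0$ for some $k\le q$, take the least such $k$. Then $x\in Y_k$ by Lemma 2.1(b).

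Otherwise put $y=\ell_{q+1}$. By (1), $C(y)\le C(x)<\infty$. As $y\in X_q$ and $y(e_q)=0$, it remains to show $\alpha_q(y)\le\beta_q(y)$. The lengths inside $L_q$ are unchanged, so $z$ is still a deepest vertex of $L_q$ and $\alpha_q(y)=d_y(s,z)$. If $q=m$, this number is zero. If $q<m$, the maximality of $q$ yields a vertex farther from $s$ than $z$ under $y$, and this vertex must lie in $R_q$. In both cases $y\in Y_q$.

(b) For $0\le t\le1$ put $y_t=(1-t)\ell_k+tx$. Then $y_t\in X_k$, and $C(y_t)\le C(x)$ by (1). Since $y_1$ satisfies (2), by continuity there is a least $t$ for which $y_t$ does. If $t=0$, then (3) holds because $z\in V(L_k)$ is a farthest vertex under $\ell_k$. If $t>0$, then (2) holds with equality, which implies (3). So $y_t$ is centering by Lemma 2.1(a).

To compute $t$, note that $y_t$ satisfies (2) if and only if some $u\in V(R_k)$ satisfies

$$
d_{y_t}(v_k,v)+\theta\,y_t(e_k)\le d_{y_t}(s,u)\qquad\text{for all } v\in V(L_k).
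$$

For fixed $u$ these are at most $n$ linear inequalities in $t$. Their least solution in $[0,1]$, if there is one, is found in $O(n)$ time. Take the minimum over $u$. ∎

## 3 Cost functions of subtrees and paths

A *profile* is a function which is convex and continuous with finitely many linear pieces on an interval $[a,b]$ or $[a,\infty)$, and equals $+\infty$ elsewhere. The case $a=b$ is allowed. We store $a$, the value at $a$, and the widths and slopes of the pieces from left to right. The *corners* are $a$ and the right ends of the bounded pieces, and $|f|$ is the number of corners of $f$. The *infimal convolution* of two profiles is

$$
(f\,\square\,g)(h)=\min_t\,\bigl(f(t)+g(h-t)\bigr).
$$

**Lemma 3.1** *Let $f$ and $g$ be profiles. Then $f\,\square\,g$ is a profile, and so is $f+g$ unless it is identically $+\infty$. Each has at most $|f|+|g|$ corners and can be computed in $O(|f|+|g|)$ time. The same time suffices to find a minimizing $t$ for a given $h$.*

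**Proof.** For the sum, merge the two lists of corners and add the slopes on the common domain.

For the convolution, let the domains of $f$ and $g$ begin at $a$ and $a'$. Regard each piece as a supply of width which can be bought, wholly or in part, at its slope per unit. Since the slopes of $f$ are nondecreasing, $f(a+\delta)-f(a)$ is the least price of width $\delta$ from the pieces of $f$, and likewise for $g$. Hence $(f\,\square\,g)(a+a'+\delta)-f(a)-g(a')$ is the least price of width $\delta$ from both lists together. This price is attained by buying in order of slope. So the pieces of $f\,\square\,g$ are obtained by merging the two lists by slope, stopping after the first unbounded piece if there is one. A minimizing $t$ is $a$ plus the width bought from $f$. ∎

Let $T_v$ be the subtree formed by $v$ and its descendants. Let $Q_u$ be the path which leads from $u$ towards $s$ and ends at its first spine vertex, and let $x(Q_u)$ be its length under $x$. We need three kinds of minimum costs, each equal to $+\infty$ if its requirement cannot be met:

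- $F_v(h)$ is the least cost of bringing all vertices of $T_v$ within distance $h$ of $v$.
- $G_v(h)$, for $v\ne s$, is the least cost of bringing them within distance $h$ of the parent of $v$.
- $B_u(h)$ is the least cost of giving $Q_u$ the length $h$.

For a childless vertex $v$, $F_v$ is zero on $[0,\infty)$. For a spine vertex $u$, $B_u$ is zero on $\{0\}$. Both are $+\infty$ elsewhere. Choosing the length of one edge first gives a convolution, and requirements on disjoint edge sets give a sum. Thus the remaining functions satisfy

$$
G_w=f_{vw}\,\square\,F_w,\qquad F_v=\sum_{w\text{ child of }v}G_w,\qquad B_w=f_{vw}\,\square\,B_v, \tag{4}
$$

where $v$ is the parent of $w$, and in the last formula $w$ is not on the spine.

**Lemma 3.2** *All $F_v$, $G_v$ and $B_u$ are profiles with at most $4n$ corners, and they can be computed in $O(n^2)$ total time. Edge lengths attaining a given finite value of one of them can be found in $O(n^2)$ time.*

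**Proof.** Evaluate (4) upwards for $F$ and $G$, and downwards for $B$. No sum is identically $+\infty$, because every $G_w$ vanishes for large $h$. Each function is built from at most $n$ functions $f_e$, with at most three corners each, and at most $n$ functions with one corner. By Lemma 3.1 it has at most $4n$ corners. So each of the at most $3n$ operations takes $O(n)$ time.

To recover the lengths, trace (4) backwards from the given argument $h$. At a sum, pass $h$ to every summand. At a convolution, give the edge a minimizing length $t$ and pass on $h-t$. This takes $O(n)$ time per edge. ∎

## 4 Comparing a subtree with a path

If $x\in X_k$ and $u\in V(R_k)$, then $d_x(s,u)=x(Q_u)$. Therefore $Y_k$ is the union of the sets

$$
Y_{k,u}=\{x\in X_k:\ \alpha_k(x)+\theta\,x(e_k)\le x(Q_u)\},\qquad u\in V(R_k).
$$

Put $H_k=G_{v_k}$ if $\theta=1$, and $H_k=F_{v_k}$ if $\theta=0$.

**Lemma 4.1** *The minimum of $C$ over $Y_{k,u}$ equals*

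$$
C_{k,u}=C(\ell_k)+\min_h\,\bigl(H_k(h)+B_u(h)\bigr). \tag{5}
$$

**Proof.** A vector $x$ lies in $Y_{k,u}$ if and only if it vanishes on $e_1,\dots,e_{k-1}$ and, for some $h$, satisfies $\alpha_k(x)+\theta x(e_k)\le h$ and $x(Q_u)=h$. For fixed $h$ these three requirements concern disjoint edge sets. Their least costs are $C(\ell_k)$, $H_k(h)$ and $B_u(h)$. All other edges keep their lengths at no cost. ∎

Call a set $\mathcal P$ of pairs $(k,u)$ with $k\le q$ and $u\in V(R_k)$ *complete* if the corresponding sets $Y_{k,u}$ cover $Y_1\cup\dots\cup Y_q$.

---

**Algorithm 1** solves either inverse 1-center problem, using a complete set $\mathcal P$.

1. Determine the spine, the index $q$, the costs $C(\ell_k)$ and the profiles (4).
2. Choose $(k,u)\in\mathcal P$ with least $C_{k,u}$. If this value is $+\infty$, report infeasibility and stop.
3. From a minimizing $h$ in (5), recover a vector $x\in Y_{k,u}$ of cost $C_{k,u}$.
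4. Return the centering vector which Lemma 2.2(b) produces from $x$.

---

The value chosen in Step 2 is the minimum of $C$ over $Y_1\cup\dots\cup Y_q$. By Lemma 2.2(a) no centering vector costs less, and by Lemma 2.2(b) the returned vector costs no more. Hence the algorithm is correct.

The index $q$ is found with one traversal of $T$ for each $k$. So Steps 1, 3 and 4 take $O(n^2)$ time by Lemmas 3.2 and 2.2. A nonnegative profile attains its minimum at a corner, so each value (5) takes $O(n)$ time by Lemma 3.1. This proves

**Proposition 4.2** *For a complete set $\mathcal P$, Algorithm 1 solves the inverse absolute (or vertex) 1-center problem in $O(n^2+n|\mathcal P|)$ time.*

## 5 Inverse absolute 1-center location problem

For $\theta=1$ each vertex $u$ is needed with only one index. Define $j(u)$ by the condition that $Q_u$ ends in $v_{j(u)-1}$. Then $u\in V(R_k)$ if and only if $j(u)\le k$.

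**Lemma 5.1** *For $\theta=1$ the pairs $(j(u),u)$ with $j(u)\le q$ form a complete set.*

**Proof.** Let $x\in Y_k$ with $k\le q$, and let $u\in V(R_k)$ attain $\beta_k(x)$. By (2), no vertex of $L_k$ is farther from $s$ than $u$. Hence $x(Q_u)=\rho_x(s)$. For $j=j(u)\le k$ we have $x\in X_j$, so $\alpha_j(x)+x(e_j)$ is the distance from $s$ to some vertex. It is therefore at most $x(Q_u)$, which means $x\in Y_{j,u}$. ∎

There are at most $n$ such pairs, and Proposition 4.2 gives

**Theorem 5.2** *On an unweighted tree with $n$ edges, the inverse absolute 1-center problem of Subsection 2.1 can be solved in $O(n^2)$ time, whether or not edges may shrink to length zero.*

This contains Theorems 5.2 and 5.4 of [1].

## 6 Inverse vertex 1-center location problem

For $\theta=0$ we use all pairs $(k,u)$ with $k\le q$ and $u\in V(R_k)$. There are at most $nq$ of them, so Algorithm 1 runs in $O(n^2q)$ time. If all lower bounds are positive, then $q=1$.

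It remains to compare $q$ with the parameter $r_v$ of [1], which is defined as follows. Let $L$ be a branch of $T$ at $s$ (an edge at $s$ and everything below it) containing a longest path from $s$. Let $R$ consist of $s$ and the other branches. Writing $\operatorname{ht}$ for the height measured from $s$, put

$$
\Delta=\rho_\ell(s)-\max\{\operatorname{ht}_{\ell_{low}}(L),\ \operatorname{ht}_\ell(R)\}.
$$

On each longest path from $s$, count the vertices $v\ne s$ such that $d_\ell(s,v)\le\Delta$ and $\ell_{low}$ vanishes between $s$ and $v$. Then $r_v$ is one plus the least of these counts.

**Lemma 6.1** $q\le r_v$.

**Proof.** Assume $q\ge2$ and let $D=d_\ell(s,v_{q-1})$. By the choice of $q$, the vector $\ell_q$ respects the bounds and gives $T$ the height $\rho_\ell(s)-D$. So every longest path from $s$ under $\ell$ loses at least $D$, and therefore contains all of $e_1,\dots,e_{q-1}$. In particular these edges lie in $L$, and $\ell_q$ agrees with $\ell$ on $R$. Both heights in the definition of $\Delta$ are thus at most $\rho_\ell(s)-D$, that is, $D\le\Delta$. Hence $v_1,\dots,v_{q-1}$ are counted on every longest path. ∎

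We have proved the following result, which contains Theorems 6.2 and 6.4 of [1].

**Theorem 6.2** *On an unweighted tree with $n$ edges, the inverse vertex 1-center problem of Subsection 2.1 can be solved in $O(n^2q)$ time, and hence in $O(n^2r_v)$ time. If all lower bounds on the edge lengths are positive, $O(n^2)$ time suffices.*

## 7 Concluding remarks

The height balancing theorem [1, Theorem 4.3] was not needed above, but it is a special case. Let $T'$ and $T''$ be rooted trees with $T'$ at least as high as $T''$. Join their roots by an edge of fixed length $1$, let $s$ be the root of $T''$, and take $\theta=0$. Then $q=1$, and $Y_1$ consists of the vectors under which $T'$ is not higher than $T''$. The output of Algorithm 1 is a cheapest such vector. It satisfies (2) with equality, also when $t=0$ in Lemma 2.2(b), because $T'$ was at least as high initially. Hence it balances the two trees at minimum cost, in $O(n^2)$ time.

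For the vertex problem, Lemma 5.1 does not carry over, because the vertex $u$ attaining $\beta_k(x)$ need not be farthest from $s$. We leave open whether this problem can be solved in $O(n^2)$ time when zero lengths are allowed.
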